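\documentclass[conference,onecolumn]{IEEEtran}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\sc Remark}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Np}{\mathcal{N}^+}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Existence of $J$-spectral factorization for log-integrable matrix functions of constant signature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ephremidze and Spitkovsky showed that a generic triangular Laurent polynomial matrix of a certain form can be made analytic by a $J$-unitary polynomial multiplier. We prove that a multiplier of the same structure exists for all log-integrable data, without exceptions, if polynomials are replaced by functions from weak $H_1$. Its weak norm is bounded by a constant depending only on the size of the matrix. The proof also shows that an integrable Hermitian matrix function $S$ has an outer $J$-spectral factor if and only if it has signature $J$ almost everywhere and $\log|\det S|$ is integrable. The factor can be taken in weak $H_1$, but in general not in $H_1$. For polynomial data, we give a rational multiplier in every exceptional case.
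\end{abstract}

\begin{IEEEkeywords}
$J$-spectral factorization, $J$-unitary matrix functions, outer functions, weak Hardy space.
\end{IEEEkeywords}

\section{Introduction}

An integrable positive definite matrix function on the unit circle has a spectral factor exactly when the logarithm of its determinant is integrable \cite{WM}, \cite{HL}. The Janashia--Lagvilava method \cite{JL99}, \cite{JLE} computes this factor by multiplying triangular matrices by unitary matrix functions of a special form.

Ephremidze and Spitkovsky \cite{ES} carried the method over to indefinite matrices. Their main theorem provides the required $J$-unitary multiplier when the triangular matrix is a Laurent polynomial lying outside an exceptional set. Their algorithm also needs every leading principal minor to keep its sign. They ask for the removal of the latter restriction and for a simple criterion of existence of $J$-spectral factorization.

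The polynomial construction was subsequently put in the framework of Wiener--Hopf factorization by Ephremidze, Saatashvili and Spitkovsky \cite{ESS}. In that theory, a smooth nonsingular Hermitian matrix function has a bounded and boundedly invertible $J$-spectral factor only if its partial indices vanish \cite{NS}, \cite{LS}. Constant signature alone is known to suffice for symmetric factorization within matrix polynomials \cite{Ya}, \cite{GLR} and within Laurent matrix polynomials \cite{DH}; in the latter result the factor need not be outer. For measurable data there are the factorizations $G^*H$ of Bourgain \cite{Bo} and Barclay \cite{Ba}, whose analytic factors are again not required to be outer. We know of no indefinite counterpart of the criterion of \cite{WM}, \cite{HL}.

This paper supplies one. We remove both the exceptional set and the polynomial hypothesis from the main theorem of \cite{ES}, and we obtain a bound for the multiplier which does not depend on the data (Theorem~\ref{T1}). The existence criterion follows from the same argument, with no condition on proper principal minors or on partial indices (Theorem~\ref{T3}). The price is that the multiplier and the factor may be unbounded. They satisfy weak type $L_1$ estimates (the factor does so when the data are integrable), and we show that the order of these estimates cannot be improved even for polynomial data. For such data we also give a rational solution in all cases (Theorem~\ref{T4}).

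The general proof is an infinite iteration which uses compactness. We do not claim that it is an efficient algorithm, or that the factor is unique.

\section{Formulation of the problem}

Let $S$ be a measurable Hermitian $r\times r$ matrix function on $\T=\{z:|z|=1\}$, and let $J$ be a signature, that is, a diagonal matrix with diagonal entries $\pm1$. We look for a representation
\begin{equation}\label{fac}
S(z)=S_+(z)\,J\,S_+^*(z)\quad\text{for a.a. }z\in\T
\end{equation}
in which $S_+$ is outer (see Section III). In particular, $S_+$ is analytic and invertible in the disc $\D=\{z:|z|<1\}$.

Two conditions are necessary. By the law of inertia, $S(z)$ must have signature $J$, i.e. be congruent to $J$, almost everywhere. By the boundary properties of outer functions,
\begin{equation}\label{PW}
\log^+\|S\|\in L_1,\qquad \log|\det S|\in L_1.
\end{equation}
The problem is to decide whether these conditions are sufficient, and how integrable $S_+$ can be made.

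A measurable $M$ with $S=MJM^*$ is easy to find pointwise. The task is therefore to construct a $J$-unitary $U$ for which $MU$ is outer.

\section{Notation}

Normalized Lebesgue measure on $\T$ is denoted by $\mu$, and $\int f$ means $\int_\T f\,d\mu$. The matrix norm $\|\cdot\|$ is the operator norm. A matrix function belongs to a class of functions if all its entries do. It is $J$-unitary if $UJU^*=J$ a.e. on $\T$, and then $U^{-1}=JU^*J$.

We write $\mathcal P_N^+$ and $\mathcal P_N^-$ for the polynomials of degree at most $N$ in $z$ and in $1/z$. For a rational matrix function $R$, we put $\widetilde R(z)=R(1/\bar z)^*$.

Functions from the Hardy spaces $H_p$ and from the Smirnov class $\Np$ are identified with their boundary values. Recall \cite{Du} that $\Np$ is an algebra and that $\Np\cap L_p=H_p$. If $f\in\Np$ and $f\not\equiv0$, then $\log|f|\in L_1$ and
\begin{equation}\label{Jen}
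\log|f(0)|\le\int\log|f|,
\end{equation}
with equality exactly for outer $f$. A square matrix function from $\Np$ is \emph{outer} if its determinant is outer. Its inverse then belongs to $\Np$ as well. The weak Hardy space is
$$
H_{1,\infty}=\Big\{f\in\Np:\ \sup_{\lambda>0}\lambda\,\mu\{|f|>\lambda\}<\infty\Big\}.
$$
It contains $H_1$ and is contained in every $H_p$ with $p<1$.

Three classical theorems will be used.

\smallskip
(A) \cite{WM}, \cite{HL} If $P\in L_1$ is positive definite a.e. and $\log\det P\in L_1$, then $P=AA^*$ with an outer $A\in H_2$.

\smallskip
(B) (Kolmogorov, see \cite{CMR}) If $f(w)=\int_\T(1-\bar\tau w)^{-1}d\alpha(\tau)$ for a finite complex measure $\alpha$, then $\mu\{w:|f(\rho w)|\ge\lambda\}\le K_0\|\alpha\|/\lambda$ for all $\lambda>0$ and $0<\rho<1$. Here $K_0$ is an absolute constant.

\smallskip
(C) \cite{NS}, \cite{LS} A Laurent matrix polynomial $S$ which is Hermitian and nonsingular on $\T$ can be written as $S=A\Lambda A^*$. Here $A^{\pm1}\in H_\infty$, and $\Lambda$ is a direct sum of a signature and of blocks
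\begin{equation}\label{blk}
\begin{pmatrix}0&z^{\kappa_i}\\ z^{-\kappa_i}&0\end{pmatrix}
\end{equation}
with integers $\kappa_i\ge1$. Either kind of summand may be absent. This theorem is needed only in Section VI.

\section{The main observation}

\begin{theorem}\label{T1} {\rm (cf. \cite[Th. 1]{ES})}
Let $J$ be any $m\times m$ signature, and let
\begin{equation}\label{F}
F=\begin{pmatrix}1&\cdots&0&0\\
\vdots&\ddots&\vdots&\vdots\\
0&\cdots&1&0\\
\zeta_1&\cdots&\zeta_{m-1}&f^+\end{pmatrix},
\end{equation}
where the $\zeta_j$ are measurable, $\log^+|\zeta_j|\in L_1$, $f^+\in\Np$ and $f^+\not\equiv0$. Then there is a $J$-unitary matrix function
\begin{equation}\label{U}
U=\begin{pmatrix}u_{11}&\cdots&u_{1m}\\
\vdots&&\vdots\\
u_{m-1,1}&\cdots&u_{m-1,m}\\[1mm]
\overline{u_{m1}}&\cdots&\overline{u_{mm}}\end{pmatrix}
\end{equation}
with $u_{ij}\in H_{1,\infty}$ and $\det U=1$, such that $FU\in\Np$ and
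\begin{equation}\label{weak}
\mu\{\|U\|>\lambda\}\le C/\lambda,\qquad\lambda>0.
\end{equation}
If $F\in L_1$, one can require in addition that $\mu\{\|FU\|>\lambda\}\le C\lambda^{-1}\int\|F\|$ for all $\lambda>0$. The constant $C$ depends only on $m$. If $f^+$ is outer, so is $FU$.
\end{theorem}

\begin{remark}
For every indefinite $J$ there are polynomial data for which the right-hand side of \eqref{weak} cannot be replaced by $o(1/\lambda)$, $\lambda\to\infty$. In particular, $U$ cannot always be integrable. See Remark~\ref{R3}.
\end{remark}

\smallskip
We deduce Theorem~\ref{T1} from a weighted statement in which the matrix need not be triangular.

\begin{theorem}\label{T2}
Let $M$ be a measurable $r\times r$ matrix function with $\log^+\|M\|\in L_1$ and $\log|\det M|\in L_1$. Let $J$ be any $r\times r$ signature, let $0<p<1$, and let $b\in L_1$, $b\ge1$. Then there is a $J$-unitary $U$ such that $MU$ is outer and
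\begin{equation}\label{est}
\int b\|U\|^p\le C\int b,\qquad
\mu\{b\|U\|>\lambda\}\le\frac C\lambda\int b\quad(\lambda>0),
\end{equation}
where $C$ depends only on $r$ and $p$.
\end{theorem}

\smallskip
{\em Proof of Theorem~\ref{T1}:}
Write $F=\diag(1,\ldots,1,f^+)M$. The last row of $M$ is $(\zeta_1/f^+,\ldots,\zeta_{m-1}/f^+,1)$, so $\log^+\|M\|\in L_1$ and $\det M=1$. Apply Theorem~\ref{T2} with $p=1/2$. Take $b=1+\|F\|/\int\|F\|$ if $F\in L_1$, and $b=1$ otherwise. Both weak type estimates follow from \eqref{est}.

The matrix $X=MU$ is outer. Hence $\det U=\det X$ is an outer function of modulus one, and so it is constant. Multiplying $U$ by a unimodular number, we get $\det U=1$. Then $FU=\diag(1,\ldots,1,f^+)X$ belongs to $\Np$ and has determinant $f^+$.

The first $m-1$ rows of $U$ are rows of $X$. The last column of $JU^*J=X^{-1}M$ is the last column of $X^{-1}$. Thus $U$ has the form \eqref{U} with $u_{ij}\in\Np$, and \eqref{weak} gives $u_{ij}\in H_{1,\infty}$. \hfill$\blacksquare$

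\smallskip
To prove Theorem~\ref{T2}, we solve the problem with frozen coefficients by rational functions with poles on $\T$. We then glue truncations of these solutions together and repeat the process to correct the error. The total size of the residues does not grow from one round to the next, which is the source of the weak type bound.

\begin{remark}
Gluing analytic discs by means of high powers of $z$, as in Lemma~\ref{L4}, is a known device; see \cite{BS}, \cite{FG}. Minimizing a functional over discs goes back to Poletsky \cite{Po}. Successive corrections in $L_p$, $p<1$, are in the spirit of Aleksandrov's construction of inner functions \cite{Al82}, and his theorem $L_p=H_p+\overline{H_p}$, $p<1$ (see \cite{Al81}), is a linear prototype of our result.
\end{remark}

\smallskip
In Lemmas~\ref{L1}--\ref{L5} we fix $p\in(0,1)$ and $J\ne\pm I$. Let $\mathcal G=SL_r(\mathbb C)$ and $\mathcal O=\{WJW^*:W\in SU(r)\}$. The set $\mathcal O$ is compact, and it consists of all Hermitian unitary matrices of signature $J$.

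Let $\mathcal R$ be the class of matrix functions
\begin{equation}\label{Psi}
\Psi(w)=R_0+\sum_{\tau\in Z}R_\tau\frac{\tau+w}{\tau-w},\qquad\det\Psi\equiv1,
\end{equation}
where $Z\subset\T$ is finite. These are the rational matrices of determinant one whose poles in the extended plane are all simple and lie on $\T$. Hence $\mathcal R\subset H_p$, and a product of elements of $\mathcal R$ with disjoint sets of poles belongs to $\mathcal R$. Put
$$
\mass\Psi=\sum_{\tau\in Z}\|R_\tau\|.
$$
Since $\Psi(w)-\Psi(0)=2w\sum\bar\tau R_\tau(1-\bar\tau w)^{-1}$, an entrywise application of (B) gives a constant $K=K(r)$ such that
\begin{equation}\label{Kol}
\mu\{w:\|\Psi(\rho w)-\Psi(0)\|\ge\lambda\}\le\frac{K\mass\Psi}{\lambda},\qquad\lambda>0,\quad0<\rho<1.
\end{equation}

\begin{lemma}\label{L1}
(a) Let $Z\subset\T$ be finite and let $h_n\to I$ in $\mathcal G$. For large $n$ there are $J$-unitary $U_n\in\mathcal R$ with $U_n(0)=h_n$. Their poles lie in a fixed finite set disjoint from $Z$, and $U_n\to I$ locally uniformly off that set.

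(b) Every $h\in\mathcal G$ equals $U(0)$ for some $J$-unitary $U\in\mathcal R$.
\end{lemma}

{\em Proof:}
For a vector $v$ with $v^*Jv=0$, let $E=ivv^*J$. Then $E^2=0$, so $\operatorname{tr}E=0$ and $\det(I+tE)=1$. Also,
$$
(I+tE)J(I+tE)^*=J+i(t-\bar t)vv^*,
$$
so $I+tE$ is $J$-unitary for real $t$.

Such matrices $E$ span, over $\mathbb C$, all matrices of trace zero. Indeed, suppose that $\operatorname{tr}(XE)=0$ for all of them, and put $Y=JX$. Take $v=x+e^{i\theta}y$, where $x,y$ are unit vectors with $Jx=x$ and $Jy=-y$. As $v^*Yv=0$ for every $\theta$, we get $x^*Yy=y^*Yx=0$ and $x^*Yx=-y^*Yy$. This holds for all such $x,y$, so $Y$ is a multiple of $J$, and $X$ is a multiple of $I$.

Choose a basis $E_1,\ldots,E_d$, $d=r^2-1$, among these matrices. By the inverse function theorem, $t\mapsto\prod_j(I+t_jE_j)$ maps a neighborhood of $0\in\mathbb C^d$ homeomorphically onto a neighborhood $\mathcal V$ of $I$ in $\mathcal G$. For any distinct $\tau_1,\ldots,\tau_d\in\T\setminus Z$, put
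$$
U_t(w)=\prod_{j=1}^d\Big(I+\Big(\operatorname{Re}t_j+i\operatorname{Im}t_j\,\frac{\tau_j+w}{\tau_j-w}\Big)E_j\Big).
$$
The coefficient of $E_j$ is real on $\T\setminus\{\tau_j\}$ and equals $t_j$ at $w=0$. This proves (a).

The group $\mathcal G$ is connected, so every $h\in\mathcal G$ is a finite product of elements of $\mathcal V$. Multiplying the corresponding functions $U_t$, chosen with disjoint sets of poles, we obtain (b). \hfill$\blacksquare$

\smallskip
For $(g,\sigma)\in\mathcal G\times\mathcal O$ and $\delta>0$, define
\begin{gather*}
\mathcal R(g,\sigma)=\{\Psi\in\mathcal R:\ \Psi(0)=g,\ \Psi J\Psi^*=\sigma\text{ a.e. on }\T\},\\
c_\delta(g,\sigma)=\inf_{\Psi\in\mathcal R(g,\sigma)}\Big(\mass\Psi+\frac1\delta\int\|\Psi-g\|^p\Big).
\end{gather*}

\begin{lemma}\label{L2}
The function $c_\delta$ is finite and upper semicontinuous on $\mathcal G\times\mathcal O$. In particular, it is bounded on compact sets.
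\end{lemma}

{\em Proof:}
Let $\sigma=WJW^*$ with $W\in SU(r)$, and take $U$ from Lemma~\ref{L1}(b) with $U(0)=W^{-1}g$. Then $WU\in\mathcal R(g,\sigma)$, so $c_\delta$ is finite.

Let $(g_n,\sigma_n)\to(g,\sigma)$, where $\sigma_n=W_nJW_n^*$ and $W_n\in SU(r)$. Pass to a subsequence along which $c_\delta(g_n,\sigma_n)$ tends to its upper limit and $W_n$ tends to some $W$. Then $e_n=W_nW^*\to I$ and $\sigma_n=e_n\sigma e_n^*$.

Given $\Psi\in\mathcal R(g,\sigma)$, apply Lemma~\ref{L1}(a) to its set of poles and to $h_n=(e_ng)^{-1}g_n$. We obtain $\Psi_n=e_n\Psi U_n\in\mathcal R(g_n,\sigma_n)$. These functions have their poles in a fixed finite set, and they tend to $\Psi$ locally uniformly off this set. Hence their coefficients in \eqref{Psi} converge to those of $\Psi$. It follows that $\mass\Psi_n\to\mass\Psi$ and $\int\|\Psi_n-g_n\|^p\to\int\|\Psi-g\|^p$. Taking the infimum over $\Psi$ gives $\limsup c_\delta(g_n,\sigma_n)\le c_\delta(g,\sigma)$. \hfill$\blacksquare$

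\smallskip
The point of the next lemma is that its right-hand side does not involve $\delta$.

\begin{lemma}\label{L3}
If $\Psi\in\mathcal R(g,\sigma)$ and $\delta>0$, then
$$
\limsup_{\rho\uparrow1}\int c_\delta(\Psi(\rho w),\sigma)\,d\mu(w)\le\mass\Psi.
$$
\end{lemma}

{\em Proof:}
For $a\in\D$, let $\chi_a(w)=(w+a)/(1+\bar aw)$. Then $\Psi\circ\chi_a\in\mathcal R(\Psi(a),\sigma)$. On $\T$, the modulus of the derivative of $\chi_a^{-1}$ is the Poisson kernel $P_a(\xi)=(1-|a|^2)/|\xi-a|^2$. Since $2\|R_\tau\|=\lim_{\xi\to\tau}|\xi-\tau|\,\|\Psi(\xi)\|$, we have $\mass(\Psi\circ\chi_a)=\sum\|R_\tau\|P_a(\tau)$. Therefore
$$
c_\delta(\Psi(a),\sigma)\le\sum_{\tau\in Z}\|R_\tau\|P_a(\tau)+\frac1\delta\int\|\Psi(\xi)-\Psi(a)\|^pP_a(\xi)\,d\mu(\xi).
$$
Put $a=\rho w$ and integrate over $w\in\T$. The sum contributes exactly $\mass\Psi$. After the substitution $\xi=\eta w$, the other term contributes at most $1/\delta$ times
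$$
\int P_\rho(\eta)\int\|\Psi(\eta w)-\Psi(w)\|^p\,d\mu(w)\,d\mu(\eta)+\int\|\Psi(w)-\Psi(\rho w)\|^p\,d\mu(w).
$$
As $\rho\uparrow1$, the first summand tends to zero by the continuity of rotations in $L_p$. The second does so because $\Psi\in H_p$. \hfill$\blacksquare$

\begin{lemma}\label{L4}
Let $\Omega_1,\ldots,\Omega_n$ be a measurable partition of $\T$. Let $B_1,\ldots,B_n$ be $\mathcal G$-valued functions, analytic near $\overline\D$, with $B_j(0)=I$. Put $B(z,w)=B_j(w)$ for $z\in\Omega_j$, and let $\mathcal L$ be the compact set $B_1(\overline\D)\cdots B_n(\overline\D)$. Then there is a sequence of analytic functions $B^{(l)}:\D\to\mathcal L$ such that
\begin{equation}\label{glue}
\limsup_{l\to\infty}\int\beta(z)f\big(y(z),B^{(l)}(z)\big)\,d\mu(z)\le\iint\beta(z)f\big(y(z),B(z,w)\big)\,d\mu(w)\,d\mu(z)
\end{equation}
whenever $0\le\beta\in L_1$, $y$ is a measurable map of $\T$ into a separable metric space $Y$, and $f$ is bounded and upper semicontinuous on $Y\times\mathcal L$.
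\end{lemma}

{\em Proof:}
Let $\phi_j$ be an outer function with $|\phi_j|=1$ on $\Omega_j$ and $|\phi_j|=1/2$ on the rest of $\T$. Define a unimodular function $\phi$ by $\phi=\phi_j$ on $\Omega_j$. By the Riemann--Lebesgue lemma, there are integers $n_l\ge1$ such that $\omega_l=z^{n_l}\phi^l$ satisfies
$$
\Big|\int z^s\omega_l^k\Big|<\frac1l\qquad\text{for all integers }|s|\le l,\ 0<|k|\le l.
$$
Trigonometric polynomials are dense in $L_1$, so
\begin{equation}\label{RL}
\int h\,\omega_l^k\to0\qquad\text{for all }h\in L_1,\ k\ne0.
\end{equation}
Put
$$
B^{(l)}(z)=B_1\big(z^{n_l}\phi_1(z)^l\big)\cdots B_n\big(z^{n_l}\phi_n(z)^l\big).
$$
On $\Omega_j$, all factors but the $j$th are $I+O(2^{-l})$. Thus $B^{(l)}(z)-B(z,\omega_l(z))\to0$ in $L_\infty$.

Suppose first that $f$ is continuous. Each $f(y(z),\cdot)$ is uniformly continuous on $\mathcal L$. By dominated convergence, we may therefore replace $B^{(l)}(z)$ by $B(z,\omega_l(z))$ in \eqref{glue}. The function $H(z,w)=\beta(z)f(y(z),B(z,w))$ is continuous in $w\in\T$ and bounded by a multiple of $\beta(z)$. Hence its Fej\'er means $H_k$ with respect to $w$ satisfy $\int\sup_w|H-H_k|\,d\mu(z)\to0$. For each $k$, \eqref{RL} gives $\int H_k(z,\omega_l(z))\,d\mu(z)\to\iint H$. So \eqref{glue} holds, with equality.

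A bounded upper semicontinuous function on a metric space is a decreasing limit of bounded continuous ones. The general case follows by monotone convergence. \hfill$\blacksquare$

\smallskip
We can now perform one round of correction.

\begin{lemma}\label{L5}
Let $\Sigma:\T\to\mathcal O$ be measurable, let $1\le b\in L_1$, and let $\delta,\delta',T>0$. Suppose that $G\in H_\infty$, $\det G\equiv1$ and $\int b\,c_\delta(G,\Sigma)<T$. Then there is $G'\in H_\infty$ with $\det G'\equiv1$ such that
\begin{gather}
\int b\,c_{\delta'}(G',\Sigma)<T,\label{s1}\\
\int b\,\|G'-G\|^p\le\delta T,\label{s2}\\
\mu\{b\|G'-G\|>\lambda\}\le4KT/\lambda\quad\text{for all }\lambda>0.\label{s3}
\end{gather}
\end{lemma}

{\em Proof:}
Almost all values of $(G,\Sigma)$ lie in a compact set $\mathcal K\subset\mathcal G\times\mathcal O$. By Lemma~\ref{L2}, $c_\delta$ is a decreasing limit of continuous functions on $\mathcal K$. Hence there is a continuous $\gamma>c_\delta$ on $\mathcal K$ with
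\begin{equation}\label{gam}
\int b\,\gamma(G,\Sigma)<T.
\end{equation}

{\sc Step 1.} Fix $x=(g,\sigma)\in\mathcal K$, and choose $\Psi\in\mathcal R(g,\sigma)$ with
$$
\mass\Psi+\delta^{-1}\int\|\Psi-g\|^p<\gamma(x).
$$
Put $B_x(w)=g^{-1}\Psi(\rho w)$. We claim that for a suitable $\rho<1$, and for all $x'=(g',\sigma')$ in some neighborhood of $x$ in $\mathcal K$,
\begin{gather}
\int c_{\delta'}(g'B_x,\sigma')<\gamma(x'),\label{a1}\\
\int\|g'(B_x-I)\|^p<\delta\gamma(x'),\label{a2}\\
\mu\{\|g'(B_x-I)\|\ge\lambda\}\le2K\gamma(x')/\lambda\quad\text{for all }\lambda>0.\label{a3}
\end{gather}
By Lemma~\ref{L3} and the convergence $\Psi(\rho\,\cdot)\to\Psi$ in $L_p$, we can fix $\rho$ so that \eqref{a1} and \eqref{a2} hold at $x'=x$. Their left-hand sides are upper semicontinuous in $x'$; for \eqref{a1} this follows from Lemma~\ref{L2} and Fatou's lemma. So both inequalities persist near $x$. Finally, \eqref{a3} follows from \eqref{Kol} as soon as $\|g'g^{-1}\|\le2$ and $\gamma(x')>\mass\Psi$.

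{\sc Step 2.} Finitely many of these open neighborhoods, centered at $x_1,\ldots,x_n$, cover $\mathcal K$. Partition $\T$ into measurable sets $\Omega_j$ so that $(G,\Sigma)$ lies in the $j$th neighborhood a.e. on $\Omega_j$. Apply Lemma~\ref{L4} with $B_j=B_{x_j}$, $Y=[1,\infty)\times\mathcal K$ and $y=(b,G,\Sigma)$. We show that $G'=GB^{(l)}$ is as required for large $l$.

Write the points of $Y\times\mathcal L$ as $(t,g,\sigma,B)$. Take $\beta=b$ in \eqref{glue}, first with $f=c_{\delta'}(gB,\sigma)$ and then with $f=\|g(B-I)\|^p$. In view of \eqref{gam}, \eqref{a1} and \eqref{a2}, this gives \eqref{s1} and \eqref{s2} for large $l$.

{\sc Step 3.} Now take $\beta=1$, and let $f$ be the indicator of the closed set $\{t\|g(B-I)\|\ge\lambda\}$. Use \eqref{a3} at the level $\lambda/b(z)$, and then \eqref{gam}. For each fixed $\lambda>0$ and all large $l$, we get
\begin{equation}\label{dy}
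\mu\{b\|G'-G\|\ge\lambda\}\le2KT/\lambda.
\end{equation}
The functions $b\|G'-G\|$ are bounded by a multiple of $b\in L_1$ which does not depend on $l$. Hence \eqref{s3} holds for all $l$ once $\lambda$ exceeds some $\lambda^*$. It is trivial for $\lambda\le KT$. Take $l$ so large that \eqref{dy} holds for the finitely many integer powers of $2$ in $[KT/2,\lambda^*]$. For the remaining values of $\lambda$, \eqref{s3} follows by rounding $\lambda$ down to a power of $2$. \hfill$\blacksquare$

\smallskip
{\em Proof of Theorem~\ref{T2}:}
Let $a$ be a scalar outer function with $|a|=1+\|M\|$. Apply (A) to $MM^*/|a|^2$ and multiply the factor by $a$. This gives an outer $A$ with $MM^*=AA^*$, and $V=M^{-1}A$ is unitary. If $J=\pm I$, take $U=V$.

Otherwise, put $\Sigma=V^*JV$, a measurable function with values in $\mathcal O$. It suffices to find $G\in H_p$ which satisfies the estimates \eqref{est} and
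\begin{equation}\label{goal}
\det G\equiv1,\qquad GJG^*=\Sigma\ \text{ a.e. on }\T.
\end{equation}
Indeed, $U=VG$ is then $J$-unitary, $\|U\|=\|G\|$, and $MU=AG$ is outer.

By Lemma~\ref{L2}, there is $C_0\ge1$ with $c_1(I,\sigma)<C_0$ on $\mathcal O$. There are finitely many signatures of size $r$, so $C_0$ can be chosen to depend only on $r$ and $p$. Put $T=C_0\int b\ge1$. We construct $G_k\in H_\infty$ with $\det G_k\equiv1$, and positive numbers $\delta_k,\lambda_k$, such that
\begin{equation}\label{ind}
\int b\,c_{\delta_k}(G_k,\Sigma)<T,\qquad\mu\{b\|G_k\|>\lambda\}\le T/\lambda\ \text{ for }\lambda\ge\lambda_k.
\end{equation}
Start with $G_0=I$ and $\delta_0=\lambda_0=1$. Given the $k$th triple, put $\delta_{k+1}=2^{-k-1}/\lambda_k$. Obtain $G_{k+1}$ from Lemma~\ref{L5} with $G=G_k$, $\delta=\delta_k$, $\delta'=\delta_{k+1}$. Since $b\|G_{k+1}\|\in L_1$, we can then choose $\lambda_{k+1}\ge2\lambda_k$ so that \eqref{ind} holds for $k+1$.

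Let $D_k=G_{k+1}-G_k$. By \eqref{s2}, $\sum_k\int b\|D_k\|^p\le T\sum_k\delta_k\le2T$. Hence $G_k$ converges to some $G$ in $H_p$, a.e. on $\T$, and locally uniformly in $\D$. In particular, $\det G\equiv1$ and $\int b\|G\|^p\le3T$.

Let $\mathcal M_\sigma$ denote the closed set $\{h:hJh^*=\sigma\}$. The boundary values of any $\Psi\in\mathcal R(g,\sigma)$ lie in $\mathcal M_\sigma$, so
$$
\operatorname{dist}(g,\mathcal M_\sigma)^p\le\delta\,c_\delta(g,\sigma).
$$
By \eqref{ind}, the integrals of $\delta_kc_{\delta_k}(G_k,\Sigma)$ have a finite sum, and so these functions tend to zero a.e. Thus $G(z)\in\mathcal M_{\Sigma(z)}$ a.e., which proves \eqref{goal}.

It remains to prove the weak type estimate. Let $\lambda\ge1$, choose $k$ with $\lambda_k\le\lambda<\lambda_{k+1}$, and write
$$
G=G_k+D_k+D_{k+1}+(G-G_{k+2}).
$$
The first three terms are controlled by \eqref{ind} and \eqref{s3}. For the last one, $b^p\le b$ and $\lambda\ge1$ give
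$$
\mu\{b\|G-G_{k+2}\|>\lambda\}\le\int b\|G-G_{k+2}\|^p\le T\sum_{i\ge k+2}\delta_i\le\frac T{\lambda_{k+1}}\le\frac T\lambda.
$$
Consequently, $\mu\{b\|G\|>4\lambda\}\le(8K+2)T/\lambda$. For $\lambda<1$ this inequality is trivial. \hfill$\blacksquare$

\section{The existence criterion}

We now answer the question of Section II.

\begin{theorem}\label{T3}
Let $S$ be a measurable Hermitian $r\times r$ matrix function on $\T$, and let $J$ be an $r\times r$ signature.

(a) A factorization \eqref{fac} with an outer $S_+$ exists if and only if $S$ has signature $J$ a.e. and \eqref{PW} holds.

(b) Suppose that these conditions hold. If $S\in L_{p/2}$ for a given $p\in(0,1)$, then the outer factor can be chosen in $H_p$. If $S\in L_{1/2}$, in particular if $S$ is integrable, then it can be chosen in $H_{1,\infty}$.

(c) For every $J\ne\pm I$ there is a Laurent matrix polynomial $S$, of signature $J$ everywhere on $\T$, all of whose outer factors satisfy
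$$
\limsup_{\lambda\to\infty}\lambda\,\mu\{\|S_+\|>\lambda\}>0.
$$
In particular, none of them belongs to $H_1$.
\end{theorem}

\smallskip
Part (c) rests on the following lemma. The scalar fact behind it is a special case of Aleksandrov's theorem on $A$-integrals (see \cite{CMR}); we include a direct argument.

\begin{lemma}\label{L6}
Let $S=XJX^*$, where $X$ is outer. Suppose that there is a polynomial vector $x\not\equiv0$ for which $S^{-1}x$ is a polynomial in $1/z$ without constant term. Then $\limsup_{\lambda\to\infty}\lambda\,\mu\{\|X\|>\lambda\}>0$.
\end{lemma}

{\em Proof:}
The nonzero vector $y=X^{-1}x=JX^*S^{-1}x$ satisfies $y\in\Np$, $\bar y\in z\Np$ and $\|y\|\le\mathrm{const}\,\|X\|$ on $\T$. Take a nonzero component of $y$, and divide it by a power of $z$ and by a constant so as to get $\eta\in\Np$ with $\eta(0)=i$. We still have $\bar\eta\in z\Np$. Hence $h=\eta+\bar\eta$ belongs to $\Np$, is real on $\T$, and has $h(0)=i$. Inequality \eqref{Jen} for $1-ih/\lambda$ reads
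$$
\log\Big(1+\frac1\lambda\Big)\le\frac12\int\log\Big(1+\frac{h^2}{\lambda^2}\Big)=\int_0^\infty\frac{s\,\mu\{|h|>s\}}{\lambda^2+s^2}\,ds.
$$
If the assertion were false, then $s\,\mu\{|h|>s\}\to0$ as $s\to\infty$. The right-hand side would be $o(1/\lambda)$ as $\lambda\to\infty$, a contradiction. \hfill$\blacksquare$

\smallskip
{\em Proof of Theorem~\ref{T3}:}
Necessity in (a) was noted in Section II. For sufficiency, apply the Gram--Schmidt process to the columns of the positive and of the negative spectral projection of $S(z)$. This gives a measurable unitary $W$ with $\operatorname{sgn}S=WJW^*$. The matrix $M=|S|^{1/2}W$ satisfies
$$
S=MJM^*,\qquad\|M\|^2=\|S\|,\qquad|\det M|^2=|\det S|.
$$
So Theorem~\ref{T2} applies, and $S_+=MU$ is an outer factor.

If $S\in L_{p/2}$, take $b=1+\|M\|^p$. Then $\|S_+\|^p\le b\|U\|^p\in L_1$, and so $S_+\in H_p$. If $S\in L_{1/2}$, take $b=1+\|M\|$. Then $\|S_+\|\le b\|U\|$, and the second estimate in \eqref{est} gives $S_+\in H_{1,\infty}$.

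For (c), let $S$ be the direct sum of the block \eqref{blk} with $\kappa_i=1$ and of the signature obtained from $J$ by deleting one $1$ and one $-1$. Then $S^{-1}=S$ maps the first coordinate vector to $1/z$ times the second one, and Lemma~\ref{L6} applies. \hfill$\blacksquare$

\section{The polynomial case}

Under the hypotheses of \cite[Th. 1]{ES}, namely
\begin{equation}\label{pol}
\zeta_k\in\mathcal P_N^-,\qquad f^+\in\mathcal P_N^+,\qquad f^+(0)\ne0,
\end{equation}
the exceptional cases can be located and solved in finite terms. We follow \cite{ESS} in using Wiener--Hopf factorization, and we claim no novelty for the case $\nu=0$ below.

Let $\varphi_k=\sum_{n=1}^N\varphi_{kn}z^{-n}$ be the principal part of $\zeta_k/f^+$ at the origin, and set $\varphi_{kn}=0$ for $n>N$. For $J=\diag(J_1,\ldots,J_m)$, put
$$
\mathsf H_k=(\varphi_{k,i+j-1})_{i,j=1}^N,\qquad
\Delta_0=I_N+J_m\sum_{k=1}^{m-1}J_k\mathsf H_k\mathsf H_k^*,\qquad\nu=\dim\ker\Delta_0.
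$$

\begin{theorem}\label{T4}
Let $F$ be given by \eqref{F} and \eqref{pol}.

(a) Let $q$ be any polynomial of degree $\nu$ whose zeros are simple and lie on $\T$ ($q=1$ if $\nu=0$). Then there is a $J$-unitary $U$ of the form \eqref{U}, with $\det U=1$, such that $qu_{ij}\in\mathcal P_{N+\nu}^+$ and $qFU\in\mathcal P^+_{N+\nu}$.

(b) Let $\nu>0$, and let $U$ be any $J$-unitary matrix function with constant determinant and with $FU\in\Np$. Then $U$ is not a Laurent polynomial. If $f^+$ has no zeros in $\D$, then moreover $\limsup_{\lambda\to\infty}\lambda\,\mu\{\|U\|>\lambda\}>0$.
\end{theorem}

\begin{remark}\label{R3}
Thus the polynomial conclusion of \cite[Th. 1]{ES} holds exactly when $\nu=0$. The case $\nu>0$ occurs for every indefinite $J$: take $N=1$, $f^+=1$, $\zeta_k=1/z$ for one $k$ with $J_k=-J_m$, and $\zeta_j=0$ for $j\ne k$. The uniform constant in \eqref{weak} is not claimed for the rational solutions in (a).
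\end{remark}

\smallskip
{\em Proof:}
Let $\Phi$ be the matrix \eqref{F} with last row $(\varphi_1,\ldots,\varphi_{m-1},1)$, so that $\Phi^{\pm1}\in\mathcal P_N^-$. Each $\zeta_k-f^+\varphi_k$ is a Laurent polynomial regular at the origin. Hence $F_+=F\Phi^{-1}$ is a matrix polynomial, and $\det F_+=f^+$.

Apply (C) to $S=\Phi J\Phi^*$. Both $S$ and $S^{-1}$ are Laurent polynomials, and $\Lambda^2=I$. The identities $A=S(A^*)^{-1}\Lambda$ and $A^{-1}=\Lambda A^*S^{-1}$ show that $A^{\pm1}$ are polynomials. In particular, $\det A$ is constant.

We first prove that $\sum\kappa_i=\nu$. Let $P_+$ and $P_-$ be the orthogonal projections of $L_2$ onto $H_2$ and $H_2^\perp$. Consider the space of vector functions
$$
\mathcal X=\{x\in H_2:\ S^{-1}x\in H_2^\perp\}.
$$
Since $S^{-1}=(A^*)^{-1}\Lambda A^{-1}$, it consists of the vectors $A\xi$ with $\xi\in H_2$ and $\Lambda\xi\in H_2^\perp$. By \eqref{blk}, these vectors are polynomials and $\dim\mathcal X=\sum\kappa_i$.

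On the other hand, put $y=x_m-\sum_{k<m}\varphi_kx_k$. The components of $S^{-1}x$ are $J_kx_k-J_m\overline{\varphi_k}y$ for $k<m$, and $J_my$. So $x\in\mathcal X$ forces
$$
y\in H_2^\perp,\qquad x_k=J_kJ_mP_+(\overline{\varphi_k}y)\quad(k<m),\qquad x_m=y+\sum_{k<m}\varphi_kx_k.
$$
Conversely, for $y\in H_2^\perp$ these formulas define an element of $\mathcal X$ exactly when $P_-x_m=0$, that is, when
$$
y+J_m\sum_{k<m}J_kP_-\big(\varphi_kP_+(\overline{\varphi_k}y)\big)=0.
$$
In the basis $z^{-1},z^{-2},\ldots$, the operator on the left has the matrix $\Delta_0\oplus I$. Thus $\dim\mathcal X=\nu$.

(a) Up to a constant, split $q$ into factors $q_i$ of degrees $\kappa_i$. Their zeros lie on $\T$, so they can be normalized to satisfy $q_i=z^{\kappa_i}\overline{q_i}$ on $\T$. Then
$$
\begin{pmatrix}0&z^{\kappa_i}\\ z^{-\kappa_i}&0\end{pmatrix}
=Q_i\begin{pmatrix}0&1\\1&0\end{pmatrix}Q_i^*,\qquad Q_i=\diag(q_i,1/q_i).
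$$
Hence $\Lambda=Q\Lambda(1)Q^*$, where $Q$ is the direct sum of the $Q_i$ and an identity matrix. The matrix $\Lambda(1)$ is congruent to $S(1)$, so $\Lambda(1)=LJL^*$ with a constant invertible $L$.

Put $X=AQL$. Then $S=XJX^*$, the determinant of $X$ is constant, and $qX^{\pm1}$ are polynomials. So $U=\Phi^{-1}X$ is $J$-unitary, and after multiplying $L$ by a unimodular number we have $\det U=1$. As in the proof of Theorem~\ref{T1}, $U$ has the form \eqref{U}, where each $u_{ij}$ is, up to sign, an entry of $X$ or of $X^{-1}$. Therefore $qu_{ij}$ and $qFU=F_+qX$ are polynomials.

Both $U=\Phi^{-1}X$ and $\widetilde U=JX^{-1}\Phi J$ have poles of order at most $N$ at the origin. Hence both are $O(z^N)$ at infinity, and so are all $u_{ij}$. The same holds for the entries $\sum_{k<m}\zeta_ku_{kj}+f^+\widetilde{u_{mj}}$ of the last row of $FU$, because $\zeta_k$ and $\widetilde{u_{mj}}$ are bounded at infinity. This gives the bounds on the degrees.

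(b) Put $X=\Phi U=F_+^{-1}FU$. If $U$ is a Laurent polynomial, then $X$ is a Laurent polynomial regular at the origin, hence a polynomial. If $f^+$ has no zeros in $\D$, then $F_+$ is outer and $X\in\Np$. In both cases $X$ is outer, since its determinant is a nonzero constant, and $S=XJX^*$.

Any nonzero $x\in\mathcal X$ satisfies the hypothesis of Lemma~\ref{L6}. As $\|X\|\le\mathrm{const}\,\|U\|$ on $\T$, we obtain $\limsup_{\lambda\to\infty}\lambda\,\mu\{\|U\|>\lambda\}>0$. This proves the second assertion. It also proves the first, because a Laurent polynomial is bounded on $\T$. \hfill$\blacksquare$

\section{Example}

Let $N=1$, $c\in\mathbb C$, and
$$
J=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}1&0\\ c+z^{-1}&1\end{pmatrix}.
$$
Here $\varphi_1=z^{-1}$, $\Delta_0=0$ and $\nu=1$. By Theorem~\ref{T4}(b), no integrable $J$-unitary matrix function with constant determinant makes $FU$ analytic. The matrix $\Delta$ used in \cite{ES} also involves the constant term $c$, and in this example $\det\Delta=-|c|^2$. So the condition $\det\Delta\ne0$ does not by itself exclude the exceptional cases.

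With $q=1+z$, the construction of Section VI yields
$$
U=\begin{pmatrix}u&v\\ \widetilde v&\widetilde u\end{pmatrix},\qquad
u=\frac{1+3z+z^2}{2(1+z)},\qquad v=-\frac{1+z+z^2}{2(1+z)}.
$$
This can be checked directly. We have $\widetilde u=u/z$, $\widetilde v=v/z$, $u+v=z/(1+z)$ and $u-v=1+z$. Hence $u\widetilde u-v\widetilde v=1$, so $U$ is $J$-unitary with determinant one, and
$$
FU=\begin{pmatrix}1&0\\c&1\end{pmatrix}\begin{pmatrix}u&v\\ (1+z)^{-1}&(1+z)^{-1}\end{pmatrix}.
$$
This is an outer $J$-spectral factor of $FJF^*$. Its only singularity on $\T$ is a simple pole at $z=-1$, so it belongs to $H_{1,\infty}$ and not to $H_1$.

\end{document}
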